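\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qu}{Q^{\mathrm{u}}}
\newcommand{\slo}{\underline{s}}
\newcommand{\shi}{\overline{s}}

\title{The Value of Knowing the Number of Clusters:\\ Las Vegas Partition Learning with and without Lies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many same-cluster queries does a Las Vegas algorithm save, when learning a partition of $n$ elements, if it is told the number $k$ of clusters? We study this question as $n\to\infty$, with $k$ and the number $\ell$ of adversarial errors fixed. With no errors, the standard algorithm saves about $n/k$ queries on balanced partitions. We show that the optimal saving is far larger: it is $\Omega(n/\log^2k)$, and it is $O(n/\log k)$. Our algorithm builds a faulty comparison oracle out of unclassified elements and plays a R\'enyi-Ulam game against it. We then show that allowing a single error reduces the saving to $O(n\log k/k)$. For every fixed $\ell\ge2$ we find the optimal expected number of queries per element to second order: it is $\frac{k+\ell}{2}-(1+o(1))\frac{(\ln k)^\ell}{2\,\ell!\,k}$ as $k\to\infty$.
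\end{abstract}

\section{Introduction}

A \emph{same-cluster oracle} for a hidden partition of $n$ elements reports whether two given elements lie in the same cluster. It models an experiment, or a human judgment, that compares two objects without naming their classes. The oracle is \emph{$\ell$-faulty} if up to $\ell$ of its answers may be wrong. DePavia, Medrano Mart\'in del Campo and Tani~\cite{DMT23} introduced the problem of exact recovery from such an oracle. They studied it both when the number $k$ of clusters is known to the learner and when it is not.

For deterministic algorithms and an error-free oracle, the difference between these two settings is understood exactly. The optimal algorithm compares each element with one representative of each cluster. If it knows $k$, it skips the last comparison, and this saves $n-k$ queries in the worst case~\cite{LM22,RS07}.

For randomized algorithms, \cite{DMT23} gives one bound for both settings: $(\ell+1)(n(k+1)/2-k)+\ell$ queries in expectation. Skipping the last comparison now helps very little, because in a balanced partition only one element in $k$ gets that far. One would guess that knowing $k$ is worth about $n/k$ queries when $\ell=0$. This is correct for $k=2$, and for $k=3$ by a theorem of Dvo\v{r}\'ak, Jel\'inek, Kr\'al', Kyn\v{c}l and Saks~\cite{DJKKS05}.

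We show that for large $k$ this guess is too small by a factor of at least order $k/\log^2k$. A learner who knows $k$ gains by comparing unclassified elements with one another and postponing their classification. This advantage is fragile: almost all of it disappears if the oracle may lie once. For each fixed number $\ell\ge2$ of lies, we determine asymptotically how much remains.

\subsection{Background and Related Results}

\paragraph{Worst-case query complexity}
Liu and Mukherjee~\cite{LM22} proved that the algorithm of Reyzin and Srivastava~\cite{RS07} is optimal among deterministic algorithms when $\ell=0$. Their proof uses the fact that any two color classes of a uniquely colorable graph induce a connected subgraph. The paper~\cite{DMT23} extends this to faulty oracles, using a condition on vertex degrees that we also need. Its sequel~\cite{DMT24} determines the order of the worst-case complexity. Trade-offs between queries and rounds are studied in~\cite{BMS25,CDS26}.

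\paragraph{Expected query complexity}
For three clusters and no errors, the optimal expected number of queries is $5n/3+O(1)$~\cite{DJKKS05}. An $\Omega(kn)$ lower bound holds even for finding a largest cluster~\cite{KST08}. Lutz, de Panafieu, Scott and Stein~\cite{LPSS21} showed that, for a uniformly random partition with no promise on the number of clusters, the optimal algorithms are those that keep the graph of answers chordal. Our redundant queries correspond to their \emph{excessive} queries, and Lemma~\ref{lem:identity} adapts their counting argument to known $k$. Our error-free algorithm is not chordal.

\paragraph{R\'enyi-Ulam games}
Search with lies, including lies in one direction only, was analyzed by Rivest et al.~\cite{RMKWS80}. Our search procedure is a one-sided relative of noisy binary search with backtracking~\cite{FRPU94}. What is new is its use inside an algorithm whose oracle makes no errors. In Section~\ref{sec:lies} we solve small blocks optimistically, certify them, and redo those in which a lie is detected. Hoffmann et al.~\cite{HMOZ10} use this scheme to find the minimum and maximum against lies.

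\subsection{Our Results}

Let $Q(n,\ell,k)$ be the optimal expected number of queries of a Las Vegas algorithm that knows $k$, on the worst $k$-partition and against the worst $\ell$-faulty oracle. Let $\Qu(n,\ell,k)$ be the same quantity when $k$ is unknown. Throughout, $k\ge3$. The baseline is as follows. Its upper bound for $\ell=0$ is from~\cite{DMT23}.

\begin{proposition}\label{prop:base}
For fixed $k$ and $\ell$, we have $\Qu(n,\ell,k)=\frac{k+\max\{\ell,1\}}{2}\,n+o(n)$.
\end{proposition}

We measure the value of knowing $k$ by the saving per element:
\[
\slo(k,\ell)=\liminf_{n\to\infty}\frac{\Qu(n,\ell,k)-Q(n,\ell,k)}{n},\qquad
\shi(k,\ell)=\limsup_{n\to\infty}\frac{\Qu(n,\ell,k)-Q(n,\ell,k)}{n}.
\]
Our main theorem determines the error-free saving up to a factor $O(\log k)$.

\begin{theorem}\label{thm:free}
There is an absolute constant $c_0>0$ such that, for every $k\ge3$,
\[
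\frac{c_0}{\ln^2k}\;\le\;\slo(k,0)\;\le\;\shi(k,0)\;\le\;\frac{1-\ln2+1/k}{\ln((k+1)/2)}.
\]
\end{theorem}

With any fixed positive number of errors, the saving is only $k^{-1+o(1)}$ or less.

\begin{theorem}\label{thm:lies}
Fix $\ell\ge1$ and let $k\to\infty$. Then
\[
\shi(k,\ell)\le(1+o(1))\,\frac{(\ln k)^\ell}{2\,\ell!\,k}.
\]
If $\ell\ge2$, then both $\slo(k,\ell)$ and $\shi(k,\ell)$ are asymptotic to $(\ln k)^\ell/(2\,\ell!\,k)$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{c||c|c}
\hline
Errors & Queries per element, $k$ unknown & Saving per element, $k$ known\\
\hline\hline
\rule{0pt}{3ex}$\ell=0$ & $(k+1)/2$ & $\Omega(1/\log^2k)$ and $O(1/\log k)$\\
\rule{0pt}{3ex}$\ell=1$ & $(k+1)/2$ & at most $(1+o(1))\ln k/(2k)$\\
\rule{0pt}{3ex}fixed $\ell\ge2$ & $(k+\ell)/2$ & $(1+o(1))(\ln k)^\ell/(2\,\ell!\,k)$\\[1ex]
\hline
\end{tabular}
\caption{Las Vegas query complexity, with $n\to\infty$ first and then $k\to\infty$.}
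\end{table}

The order of the limits matters. In particular, the algorithm behind Theorem~\ref{thm:free} needs $n$ larger than $k!$, so that theorem is a statement about query complexity and not a practical method. Section~\ref{sec:game} introduces a game and uses it to prove all the query lower bounds. Sections~\ref{sec:free} and~\ref{sec:lies} give the algorithms.

\section{Technical Preliminaries}\label{sec:prelim}

\paragraph{Basic definitions}
We write $[a,b]$ for an interval of integers, $[k]=[1,k]$, $x_+=\max\{x,0\}$ and $H_k=\sum_{i\le k}1/i$. A query is \emph{positive} if the oracle reports that the two elements share a cluster, and \emph{negative} otherwise. The partition is fixed in advance, while the oracle may choose its errors adaptively. A Las Vegas algorithm knows $\ell$ and never outputs a wrong partition. If $k$ is known, this is required only for partitions with exactly $k$ clusters. If $k$ is unknown, it is required for all partitions, and the cost is measured on those with $k$ clusters.

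\paragraph{Scanning}
To \emph{scan} an element against a list is to query it with the members of the list in turn, stopping at the first positive answer. The algorithm of~\cite{RS07} scans each element against one member of each cluster found so far, in order of discovery. If there are at most $k$ clusters, no errors occur, and the $n$ elements are taken in random order, it makes at most $(k-1)n/2$ negative queries in expectation~\cite[Section~5]{DMT23}. To classify an element \emph{safely} is to perform such a scan with each query repeated $2\ell+1$ times, taking majority answers.

\paragraph{Estimating cluster sizes}
Our algorithms for known $k$ begin by safely classifying $\lceil\sqrt n\rceil$ independent random elements, at cost $o(n)$. We number the clusters so that their sample frequencies satisfy $q_1\ge\dots\ge q_k$, and write $p_an$ for the size of cluster $a$. By Hoeffding's inequality,
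\begin{equation}\label{eq:sample}
|p_a-q_a|\le n^{-1/8}\quad\text{for all }a
\end{equation}
with probability $1-o(1)$, uniformly over partitions. These algorithms always make $O(n)$ queries, so we may assume~\eqref{eq:sample} when bounding their cost.

\paragraph{A coupon collector variable}
Draw colors uniformly from $\{0,1,\dots,j\}$ until each of $1,\dots,j$ has appeared, and let $W_j$ be the number of zeros drawn. Then $W_j=G_1+\dots+G_j$, where the $G_i$ are independent, $\Pr[G_i=g]=\frac{i}{i+1}(i+1)^{-g}$ and $\E G_i=1/i$. Hence
\begin{equation}\label{eq:W}
\Pr[W_j=m]=\frac{\eta_m(j)}{j+1},\qquad\text{where}\quad
\eta_m(j)=\sum_{1\le i_1\le\dots\le i_m\le j}\ \prod_{t=1}^m\frac1{i_t+1}.
\end{equation}
For fixed $m$ we have $\eta_m(j)\sim(\ln j)^m/m!$, since terms with a repeated index are of lower order. Grouping the terms by $i_m$ gives, for $m\ge1$,
\begin{equation}\label{eq:Wsum}
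\sum_{j=1}^J\Pr[W_j=m-1]=\eta_m(J).
\end{equation}

\paragraph{Connectivity augmentation}
The following lemma is derived from a theorem of Frank~\cite{Frank92} in Appendix~\ref{app}.

\begin{lemma}\label{lem:aug}
Let each vertex $v$ of a tree have an integer $t(v)\ge\max\{2,\deg v\}$. The tree can be extended to a multigraph on the same vertices, with at most $(1+\sum_vt(v))/2$ edges in total, in which any two vertices $u,v$ are joined by $\min\{t(u),t(v)\}$ edge-disjoint paths.
\end{lemma}

\section{The Coloring Game}\label{sec:game}

A \emph{position} is a graph $G$ whose vertices are $k$ \emph{anchors} $b_1,\dots,b_k$, which form a clique, and some \emph{items}. A \emph{coloring} of $G$ is a proper $k$-coloring $\chi$ with $\chi(b_a)=a$ for all $a$. A \emph{piece} is a connected component of the subgraph induced by the items.

The game has one player. It starts with $N$ isolated items, called \emph{fresh} until they are first used, and a hidden uniformly random coloring $\chi$. It ends when no items remain. There are three moves, and only the first has a cost.
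\begin{itemize}
\item \textbf{Query} two distinct non-adjacent vertices. If they have the same color they are merged, and an anchor remains an anchor. Otherwise an edge is added between them.
\item \textbf{Deduce} an item that has the same color $a$ in every coloring of $G$. It is merged with $b_a$.
\item \textbf{Relabel} a piece $K$ by a permutation $\tau$ of $[k]$. For each $v\in K$, every edge $vb_a$ is replaced by $vb_{\tau(a)}$, and $\chi(v)$ is replaced by $\tau(\chi(v))$.
\end{itemize}
Given the history, $\chi$ is always uniform among the colorings of the current position.

A \emph{strategy} is a finite deterministic decision tree that ends the game. It is \emph{plain} if it never relabels. Let $\gamma_k$ be the infimum, over all $N$ and all plain strategies, of the expected number of queries divided by $N$. Put
\[
\sigma_k=\frac{k+1}{2}-\gamma_k.
\]
A real learner cannot relabel. It can, however, play many games at once and exchange pieces between them. This gives the next lemma, which is proved in Appendix~\ref{app}.

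\begin{lemma}\label{lem:relabel}
If some strategy for $N$ items, plain or not, makes $\gamma N$ queries in expectation, then $\gamma_k\le\gamma$.
\end{lemma}

\subsection{Counting Queries}

For colors $a\ne c$, let $G_{ac}$ be the subgraph induced by the vertices of hidden color $a$ or $c$. Its two anchors are adjacent. We call its other components, those with no anchor, \emph{free}. A negative query between vertices of colors $a$ and $c$ is \emph{redundant} if they were already in the same component of $G_{ac}$. Let $X$ be the number of redundant queries and $D$ the number of deductions.

\begin{lemma}\label{lem:identity}
Every strategy makes $N-D$ positive queries, and makes $(k-1)N/2$ non-redundant negative queries in expectation. Its expected number of queries is therefore
\[
\frac{k+1}{2}N+\E X-\E D.
\]
\end{lemma}

\begin{proof}
Each positive query and each deduction removes one item, which gives the first claim.

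Let $\Phi$ be the total number of free components, over all pairs of colors. It starts at $(k-1)N$ and ends at $0$. A free component lies inside one piece, so relabeling preserves $\Phi$. A deducible item lies in no free component, since swapping the two colors on that component would change its color. So deductions also preserve $\Phi$.

Consider a query $uv$. Let $E_{ac}$ be the event that $u$ and $v$ lie in different components of $G_{ac}$. The query lowers $\Phi$ by the number of pairs $\{a,c\}$ for which $E_{ac}$ holds. On $E_{ac}$, swap $a$ and $c$ on the component of $u$ if it is free, and on that of $v$ otherwise. This is an involution on the colorings in $E_{ac}$, and it reverses the answer. Thus $\Pr[E_{ac}]=2\Pr[E_{ac}\text{ and the answer is negative}]$. Summing over pairs, the expected decrease of $\Phi$ is twice the probability that the query is negative and non-redundant. Summing over queries completes the proof.
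\end{proof}

In particular $\sigma_k\le1$. Scanning each item against $k-1$ anchors shows that $\sigma_k\ge1/k$. The game and these two bounds also make sense for $k=1,2$.

\subsection{Lower Bounds}

\begin{lemma}\label{lem:lower}
Let $n>k\ge3$ and $N=n-k$. Then
\begin{align}
\Qu(n,\ell,k)&\ge N\cdot\frac{k+\max\{\ell,1\}}2,\label{eq:lbu}\\
Q(n,0,k)&\ge N\left(\frac{k-1}2+\frac{\ln k-1}{\ln((k+1)/2)}\right),\label{eq:lb0}\\
Q(n,\ell,k)&\ge N\left(\frac{k+\ell}2-\frac12\,\E(\ell+1-W_{k-1})_+\right).\label{eq:lbl}
\end{align}
\end{lemma}

\begin{proof}
Put the first $k$ elements in distinct clusters, and put each other element in an independent uniformly random one of these. Let the oracle answer truthfully. By averaging over the algorithm's random choices, we may assume it is deterministic.

The algorithm then gives a plain strategy, with the first $k$ elements as anchors. When it halts only one coloring remains, so all remaining items can be deduced. It may also query two elements that are already merged, or already adjacent. We count these queries as positive and as redundant, respectively. By Lemma~\ref{lem:identity}, it makes $(k-1)N/2$ non-redundant negative queries in expectation.

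For each of the $N$ non-anchor elements $v$, let $e(v)$ be the number of positive or redundant queries involving $v$ itself. The expected cost is at least
\begin{equation}\label{eq:degrees}
\frac{k-1}{2}N+\frac12\sum_v\E\,e(v).
\end{equation}

\emph{Proof of~\eqref{eq:lbu}.} If $k$ is unknown, no item can remain when the algorithm halts, since it could be a new cluster. So there are at least $N$ positive queries. Also, each non-anchor $v$ is in at least $\ell+1$ positive queries, since otherwise it could be a singleton. The two bounds follow, the second from~\eqref{eq:degrees}.

\emph{Proof of~\eqref{eq:lb0}.} Let $Y$ and $M$ count the positive and negative queries. The answer strings form a prefix-free code for the $k^N$ equally likely colorings, so $\sum_\chi p^{Y}(1-p)^{M}\le1$ for every $p\in(0,1)$. Take $p=2/(k+1)$. Jensen's inequality gives
\[
\alpha\,\E Y+\beta\,\E M\ge N\ln k,\qquad \alpha=\ln\frac{k+1}2,\quad\beta=\ln\frac{k+1}{k-1}.
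\]
Here $\E M=(k-1)N/2+\E X$ and $\beta\le\min\{\alpha,2/(k-1)\}$. Hence $\alpha\,\E[Y+X]\ge N(\ln k-1)$, as required.

\emph{Proof of~\eqref{eq:lbl}.} Rename the colors by a uniformly random permutation. The hidden coloring is then uniform among \emph{all} proper $k$-colorings of the position, so we may swap colors on any component, free or not.

Fix a non-anchor $v$. At each time, condition on the answers so far and on the colors of $v$ and of all elements queried with $v$ so far. Call a color $a\ne\chi(v)$ \emph{missing} if none of those elements has it. Let $j$ be the number of missing colors, and let $i$ be $\ell+1$ minus the current value of $e(v)$. We claim that
\[
f_j(i)=\E(i-W_j)_+
\]
is a supermartingale. This function is nondecreasing in $i$, and for $j\ge1$ it satisfies
\begin{equation}\label{eq:f}
(j+1)f_j(i)=f_j(i-1)+jf_{j-1}(i),\qquad f_{j-1}(i-1)\le f_j(i)\le f_{j-1}(i).
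\end{equation}
The identity comes from conditioning on whether $G_j=0$. The first inequality follows from Jensen's inequality and $\E G_j\le1$, and the second from $G_j\ge0$.

Only queries involving $v$ change $i$ or $j$, and the claim is clear once $j=0$. So let $j\ge1$, and consider a query $vu$ that is positive with conditional probability $p$. Suppose that $u$ has a given missing color $a$ and that the query is not redundant. The component of $u$ in $G_{a\chi(v)}$ then contains neither $v$ nor any element previously queried with $v$. Swapping colors on it preserves everything we conditioned on, and makes the answer positive. This map is injective. So the probability of obtaining a missing color by a non-redundant query is at most $jp$.

By~\eqref{eq:f}, a redundant query cannot increase $f_j(i)$. A non-redundant negative query to a color that is not missing leaves it unchanged. The expected change is therefore at most
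\[
p\,\bigl(f_j(i-1)-f_j(i)\bigr)+jp\,\bigl(f_{j-1}(i)-f_j(i)\bigr)=0,
\]
which proves the claim.

Suppose some color is missing when the algorithm halts. Moving $v$ to that cluster gives another $k$-partition, which contradicts only the positive answers at $v$. There must be at least $\ell+1$ of these, so $i\le0$. If no color is missing, then $f_0(i)=i_+$. In both cases $i\le f_j(i)$ at the end. Hence $\E\,e(v)\ge\ell+1-f_{k-1}(\ell+1)$, and~\eqref{eq:degrees} gives~\eqref{eq:lbl}.
\end{proof}

\section{Algorithms for the Error-Free Regime}\label{sec:free}

By Lemma~\ref{lem:identity}, we need a strategy with many deductions and few redundant queries. This section constructs one and proves the following.

\begin{proposition}\label{prop:game}
For $k\ge1000$ and $T=\lceil32\log_2k\rceil$, we have $\sigma_k\ge1/(900\,TH_k+8000)$.
\end{proposition}

The idea is as follows. A clique of $k$ items contains every color, and this is where we use the knowledge of $k$. If we know that the colors in a set $A$ all lie in a small part of the clique, then scanning an item against the clique tests whether its color is in $A$, with one-sided error. The test merges the item with another unclassified item, so it never receives a positive answer from an anchor. After $O(\log k)$ tests we are almost sure of its color, and one query between two such items makes their color certain. The delicate point is to run repeated tests without redundant queries.

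Throughout this section $k\ge1000$, $r=\lfloor k/1000\rfloor$ and $d=\lfloor k/20\rfloor$.

\subsection{Frames}

A \emph{frame} is a piece $F$ that is a clique, together with a partition $F=L\sqcup Z$ and color sets $A\subseteq U\subseteq[k]$ with $|U|=|F|$, such that:
\begin{itemize}
\item an item of $L$ is adjacent to $b_a$ exactly when $a\notin U$;
\item an item of $Z$ is adjacent to $b_a$ exactly when $a\notin U$ or $a\in A$.
\end{itemize}
The colors in $A$ are \emph{marked}. The colorings of $F$ are the bijections $F\to U$ that put all marked colors in $L$. So a given color of $U\setminus A$ lies in $L$ with probability
\begin{equation}\label{eq:inL}
\frac{|L|-|A|}{|U|-|A|},
\end{equation}
independently of all other pieces. If the item of color $c$ is merged with $b_c$, the remaining items form a frame with color sets $A\setminus\{c\}$ and $U\setminus\{c\}$. We use three operations.

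\begin{itemize}
\item \textbf{Build.} Start with an empty clique. Scan fresh items against it, adding each one that receives no positive answer, until it has $k$ items. Let $L$ be any $\lfloor k/5\rfloor$ of them, with $U=[k]$ and $A=\emptyset$. This uses $kH_k$ fresh items in expectation.
\item \textbf{Mark.} Choose $a\in U\setminus A$ and scan $b_a$ against $Z$. If all answers are negative, the operation \emph{succeeds} and $a$ joins $A$. Otherwise the frame loses one item.
\item \textbf{Dismantle.} While $F\neq\emptyset$, choose $a\in A$, or any $a\in U$ if $A=\emptyset$. Scan $b_a$ against $F$, with $L$ first.
\end{itemize}

\begin{lemma}\label{lem:frames}
These operations make no redundant queries.
\end{lemma}

\begin{proof}
In Build, when a new item is queried with a clique member of another color $a$, it has no neighbor of color $a$. So it is isolated in the relevant two-colored subgraph.

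In Mark and Dismantle, consider a negative query between $b_a$ and an item $y$ of color $c$. Let $y'$ be the item of $F$ of color $a$. The item $y$ is not yet adjacent to $b_a$. The item $y'$ is adjacent to $b_c$ only if $c\in A$ and $y'\in Z$. In Mark we have $y\in Z$, so $c\notin A$. In Dismantle, either $A=\emptyset$, or $a\in A$ and so $y'\in L$. Thus $\{y,y'\}$ is a free component of $G_{ac}$.
\end{proof}

A frame is \emph{usable} if it has lost fewer than $d$ items and has at most $r$ marked colors. For a usable frame, the probability~\eqref{eq:inL} is at least $(\lfloor k/5\rfloor-d-r)/k\ge1/8$ and at most $(k/5)/(k-d)\le1/4$.

\subsection{Search with One-Sided Errors}

To create a \emph{probe}, scan fresh items against $b_{r+1},\dots,b_k$ until one of them receives only negative answers. This makes no redundant queries, for the same reason as Build, and uses $k/r\le2000$ fresh items in expectation. A probe $w$ carries a number $\lambda$, initially $1$, such that $w$ is adjacent to $b_a$ exactly when $a\notin[\lambda,r]$.

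A \emph{test} of $w$ on an interval $[\lambda,\mu]$, with $\mu\le r$, takes a usable frame $F$ with $\mu-\lambda+1$ marked colors. Relabel $F$ so that $A=[\lambda,\mu]$ and $U\supseteq[r]$. Then scan $w$ against $F$, with $L$ first. Since $\chi(w)\in U$, the probe merges with an item of $F$, and we keep the name $w$ for the result. The test is a \emph{hit} if that item is in $L$ and a \emph{miss} if it is in $Z$. After a miss, $w$ is adjacent to the anchors of $A$, and we set $\lambda=\mu+1$.

If $\chi(w)\le\mu$, the test is always a hit. If $\chi(w)>\mu$, it is a hit with probability at most $1/4$, given $\chi(w)$ and the history. We call this a \emph{false hit}. After several tests, the piece of $w$ consists of the cliques used so far, any two of which meet only in $w$. Once $w$ is merged with an anchor, they separate into frames again, each having lost one item.

\begin{lemma}\label{lem:tests}
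Any sequence of tests of a probe makes no redundant queries.
\end{lemma}

\begin{proof}
Let $c=\chi(w)$. We first show that, at the start of each test,
\begin{equation}\label{eq:inv}
\text{the component of $w$ in $G_{ac}$ is free whenever }\lambda\le a<c.
\end{equation}
The only item of color $c$ in the piece of $w$ is $w$ itself, and it is not adjacent to $b_a$. It remains to show that no item $z$ of color $a$ in this piece is adjacent to $b_c$. Such an item belongs to a frame used in an earlier test, on some interval $[\lambda_0,\mu_0]$ with $\lambda_0\le\lambda$. If $z$ were adjacent to $b_c$, then $z$ would lie in the part $Z$ of that frame, and $c\in[\lambda_0,\mu_0]$. But then $a\in[\lambda_0,\mu_0]$ as well, which forces $z$ into $L$. This proves~\eqref{eq:inv}.

Now consider a negative query between $w$ and an item $y$ of color $a$ in the current frame $F$. Let $y'$ be the item of $F$ of color $c$. Earlier queries of this scan went to items of other colors, so they did not change $G_{ac}$. If $\{y,y'\}$ is a free component, the query is not redundant. Otherwise one of two cases holds.
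\begin{itemize}
\item $y$ is adjacent to $b_c$. Then $y\in Z$ and $c\in A$. So $y'\in L$, and the scan would have stopped before reaching $y$. This case is impossible.
\item $y'$ is adjacent to $b_a$. Then $y'\in Z$ and $a\in A$. So $c\notin A$, and $\lambda\le a\le\mu<c$. By~\eqref{eq:inv}, the component of $w$ is free, while that of $y$ contains an anchor. The query is not redundant.\qedhere
\end{itemize}
\end{proof}

A \emph{search} starts with a new probe and a counter $i=0$, and performs $T$ tests. Each test is on the interval $[\lambda,\min\{\lambda+2^i-1,r\}]$. After a miss, $i$ increases by one. After a hit, $i$ becomes $\max\{i-1,0\}$.

\begin{lemma}\label{lem:search}
At the end of a search, $\chi(w)=\lambda$ with probability at least $1-k^{-2}$.
\end{lemma}

\begin{proof}
Condition on $\chi(w)$, and let $g=\chi(w)-\lambda$. This is nonnegative and never increases. While $g\ge1$, put $b=\lfloor\log_2g\rfloor$ and $\Psi=3b+|i-b|$. Initially $\Psi\le4\log_2k\le T/8$. Consider a test after which $g$ is still positive.

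If $i>b$, the test is a hit, and $\Psi$ decreases by one. If $i\le b$ and the test is a hit, it is a false hit, and $\Psi$ increases by at most one. If $i\le b$ and the test is a miss, then $g$ decreases by $2^i$. Let $b'$ be the new value of $b$. If $b'=b$, then $i<b$, and $\Psi$ decreases by one. If $b'<b$, then $\Psi$ changes by at most $-3(b-b')+(b-b')+1\le-1$.

So if $g\ge1$ at the end, the number $f$ of false hits satisfies $0\le T/8-(T-f)+f$, that is, $f\ge7T/16$. But $f$ is stochastically dominated by a binomial variable with parameters $T$ and $1/4$. By Hoeffding's inequality, this event has probability at most $\exp(-2(3/16)^2T)\le k^{-2}$.
\end{proof}

\subsection{The Strategy}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
For each $s\in[r]$ we keep a stock of $2T$ frames of \emph{class} $s$. The strategy repeats the following round.
\begin{enumerate}
\item Apply Mark until each frame of class $s$ has exactly $s$ marked colors. As soon as a frame has lost $d$ items, dismantle it and build a replacement of the same class. (In the first round, begin by building the stock.) Then create two probes $w,w'$.
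\item Run a search on each probe, using a different frame for every test. Let $\lambda,\lambda'$ be the final values.
\item Relabel the piece of $w'$ by a permutation that sends $\lambda'$ to $\lambda$ and sends $[\lambda'+1,r]$ into $[r+1,k]$. Query $ww'$. If the answer is positive, the merged item is adjacent to every anchor except $b_\lambda$, and we deduce it. Otherwise scan each probe against the anchors not adjacent to it.
\end{enumerate}
Only Step~1 uses fresh items. When one is needed and none is left, we scan each remaining item against the anchors not adjacent to it. This ending involves $O_k(1)$ queries, where $O_k(1)$ denotes a bound independent of $N$.

Let $P$ be the number of completed rounds. By Lemmas~\ref{lem:frames} and~\ref{lem:tests}, Steps~1 and~2 make no redundant queries. By Lemma~\ref{lem:search}, with probability at least $1-2k^{-2}$ the query in Step~3 is positive and gives a deduction. Otherwise that step makes at most $2k+1$ queries. Since $1-2k^{-2}(2k+2)\ge1/2$,
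\begin{equation}\label{eq:gain}
\E D-\E X\ge\tfrac12\E P-O_k(1).
\end{equation}

It remains to bound $\E P$ from below. Let $B$ be the number of frames whose construction was begun, and let $M$ be the number of Mark operations. There are $2TP$ tests. A frame never has more than $r$ marked colors, and each test removes at most one. So at most $rB+2TP$ Mark operations succeed. Each succeeds with conditional probability at least $1/8$, which gives
\[
\E M\le8r\,\E B+16T\,\E P.
\]
At least $B-2rT$ frames were dismantled, each after losing $d$ items to tests and Mark operations. Hence $d(B-2rT)\le M+2TP$. As $d-8r\ge k/25$, these two inequalities give
\[
\E B\le\frac{450\,T}{k}\,\E P+O_k(1).
\]
Every one of the $N$ fresh items was used either in Build or in one of at most $2(P+1)$ probe creations. Therefore
\[
N\le kH_k\,\E B+4000(\E P+1)\le(450\,TH_k+4000)\,\E P+O_k(1).
\]
Combine this with~\eqref{eq:gain} and Lemmas~\ref{lem:relabel} and~\ref{lem:identity}, and let $N\to\infty$.
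\end{proof}

The game assumes uniformly random colors. The next lemma, proved in Appendix~\ref{app}, passes to arbitrary partitions.

\begin{lemma}\label{lem:worst}
Let $k\ge3$ and $h=\lfloor(k-1)/2\rfloor$. Then
\[
\limsup_{n\to\infty}\frac{Q(n,0,k)}n\le\frac{k+1}2-\frac hk\,\sigma_h.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
By~\eqref{eq:lbu} and the upper bound of~\cite{DMT23}, $\Qu(n,0,k)/n\to(k+1)/2$. Lemma~\ref{lem:worst} then gives $\slo(k,0)\ge\sigma_h/4$. Use Proposition~\ref{prop:game} if $h\ge1000$, and $\sigma_h\ge1/h$ otherwise. For the other direction, \eqref{eq:lb0} gives
\[
\shi(k,0)\le1-\frac{\ln k-1}{\ln((k+1)/2)}=\frac{1-\ln2+\ln(1+1/k)}{\ln((k+1)/2)}.\qedhere
\]
\end{proof}

\section{Algorithms in the Presence of Errors}\label{sec:lies}

Let $\ell\ge1$. We order the elements at random and cut them into blocks of size $N=\lfloor n^{1/4}\rfloor$, classifying any leftover elements safely. Each block is processed separately, with $O(N^2)$ queries. At most $\ell$ blocks contain a wrong answer. So the cost of each algorithm below is at most its cost under truthful answers, plus $o(n)$.

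\subsection{Unknown Number of Clusters}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
The lower bound is~\eqref{eq:lbu}, and it remains to give an algorithm for $\ell\ge1$. Run the algorithm of~\cite{RS07} on a block, representing each class by its most recent member. The positive queries in each class then form a path. Apply Lemma~\ref{lem:aug} to each path with $t\equiv\ell+1$, and query the added edges.

If all these answers are positive, each class is $(\ell+1)$-edge-connected by positive answers, and so lies inside a true cluster. We then classify one member of each class safely, against the clusters found in all blocks so far. Otherwise we classify every element of the block safely.

Under truthful answers, a block costs at most $(k-1)N/2+(\ell+1)N/2+O(1)$ queries in expectation.
\end{proof}

\subsection{Known Number of Clusters}

An element with a negative answer from every other cluster needs one positive answer fewer, as the next lemma shows. Here the anchors are $k$ elements known to represent the $k$ clusters.

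\begin{lemma}\label{lem:cert}
Let $\ell\ge1$, and let $\chi$ be a coloring that agrees with all answers. Let $S$ be a set of non-anchors, each with a negative answer from every class of $\chi$ other than its own. Suppose each non-anchor is joined to the anchor of its class by $\ell$ edge-disjoint paths of positive answers, and by $\ell+1$ such paths if it is not in $S$. Then $\chi$ is the true coloring.
\end{lemma}

\begin{proof}
Suppose $v$ has true color $a\ne\chi(v)$. Each path from $v$ to its anchor contains a wrong answer. So $v\in S$, and all $\ell$ wrong answers lie inside the class of $v$. All members of class $a$ therefore have true color $a$. The negative answer between $v$ and that class is one more wrong answer, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lies}]
By Proposition~\ref{prop:base}, \eqref{eq:lbl} and~\eqref{eq:W},
\[
\shi(k,\ell)\le\frac1{2k}\sum_{m=0}^{\ell}(\ell+1-m)\,\eta_m(k-1)=(1+o(1))\frac{(\ln k)^\ell}{2\,\ell!\,k}.
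\]
For the matching algorithm, let $\ell\ge2$, let $k$ be large, and put $\varepsilon=k^{-1/2}$. Estimate the cluster sizes as in Section~\ref{sec:prelim}, and choose an anchor in each cluster seen. Form the blocks from the other elements.

\medskip\noindent\textbf{Case 1: $q_k\le(1-\varepsilon)q_1$.}
Use the algorithm for unknown $k$, but start each block with the anchors, in the order $1,2,\dots$. Up to a term that vanishes as $n\to\infty$, the number of negative queries per element is
\[
\sum_a(a-1)q_a=\frac{k-1}2-\frac12\sum_{a<c}(q_a-q_c)\le\frac{k-1}2-\frac{k-1}{2}(q_1-q_k)\le\frac{k-1}2-\frac1{3\sqrt k}.
\]
For large $k$ this saves more than the theorem claims.

\medskip\noindent\textbf{Case 2: $q_k>(1-\varepsilon)q_1$.}
We have all $k$ anchors, and each block starts with one class per anchor. Each element chooses an independent uniformly random cyclic shift of $(1,\dots,k)$, and is scanned against the classes in that order. Suppose it joins class $a$ with $j$ classes left unscanned. Then it has a negative answer from every other class except $a+1,\dots,a+j$, with indices modulo $k$. Call it \emph{promising} if $1\le j\le J$, where $J=\lfloor k/(4\ell)\rfloor$. Promising elements enter a first-in first-out queue belonging to their class.

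A query to class $a$ is \emph{early} if $a$ is among the first $\lceil k/2\rceil$ classes of the current shift. An early query goes to the head of the queue of class $a$, if that queue is nonempty. Every other query to class $a$ goes to a non-promising member with the fewest positive answers, the anchor being non-promising. The head leaves its queue in one of two ways:
\begin{itemize}
\item it has a negative answer from every other class, in which case it is put in $S$; or
\item it has received $\ell$ positive answers as head.
\end{itemize}

At the end of the block, the positive answers in each class form a tree. Members of $S$ have degree at most $\ell$ in it, and other promising elements have degree at most $\ell+1$. Apply Lemma~\ref{lem:aug} with $t(v)=\ell$ for $v\in S$ and $t(v)=\max\{\ell+1,\deg v\}$ otherwise. This is where $\ell\ge2$ is needed. Query the added edges. If all answers are positive, the block is correctly classified by Lemma~\ref{lem:cert}. If one is negative, or if some scan ended with no positive answer, classify the whole block safely.

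We now bound the cost of a block under truthful answers. Since $N^2/n\to0$, we may treat its colors as independent draws from $(p_a)$, at an error of $o(N)$. Each scan makes $(k-1)/2$ negative queries on average. By Lemma~\ref{lem:aug}, the expected cost is at most
\begin{equation}\label{eq:block}
\frac{k+\ell}2N-\frac12\E|S|+\frac12\E\sum_v(\deg v-\ell-1)_++O(1).
\end{equation}
Here and below, $O(1)$ may depend on $k$ and $\ell$.

\emph{Large degrees.} The sum in~\eqref{eq:block} increases only when an element joins a class whose non-promising members all have degree at least $3$. The class is a tree, so at least a third of its members are then promising. But each new member is promising independently, with probability $J/k\le1/8$. By Hoeffding's inequality, summed over the size of the class, the sum has expectation $O(1)$.

\emph{Queue lengths.} Define the load of queue $a$ as $\ell$ times its length, minus the number of positive answers its head has received as head. A new element raises the load by $\ell$ with probability at most $p_a/(4\ell)$. It lowers a positive load by at least one with probability at least $p_a/2$. Otherwise the load does not increase. The increments are bounded and the drift is negative, so the expected final length of each queue is $O(1)$. Letting the process continue until the queues are cleared of the first $N$ elements therefore changes their contribution to $\E|S|$ by $O(1)$.

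\emph{The size of $S$.} Consider a head in class $a$ that lacks $j\le J$ classes. Every later element that has a color in $\{a,a+1,\dots,a+j\}$, and whose shift makes $a$ early, is queried with it. Shifts are independent of colors. So the head is put in $S$ exactly when, in a sequence of independent draws from $(p_c)$, these $j$ colors all appear before the $\ell$th occurrence of $a$.

By~\eqref{eq:sample}, all ratios $p_c/p_{c'}$ are at least $1-2\varepsilon$ for large $n$. So when $i$ colors are still lacking, the next relevant draw is $a$ with probability at least $(1-3\varepsilon)/(i+1)$, and is a lacking color with probability at least $(1-3\varepsilon/i)\,i/(i+1)$. Multiply these bounds along each pattern with exactly $\ell-1$ occurrences of $a$. The head is put in $S$ with probability at least
\[
\bigl(1-3\varepsilon(\ell+H_k)\bigr)\Pr[W_j=\ell-1].
\]
For each element, $j$ is uniform on $[0,k-1]$. By~\eqref{eq:Wsum},
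\[
\E|S|\ge\bigl(1-3\varepsilon(\ell+H_k)\bigr)\frac{\eta_\ell(J)}{k}\,N-O(1).
\]
Substitute this in~\eqref{eq:block} and let $n\to\infty$. As $k\to\infty$, we have $\varepsilon(\ell+H_k)\to0$ and $\eta_\ell(J)\sim(\ln k)^\ell/\ell!$. The claimed bound on $\slo(k,\ell)$ follows.
\end{proof}

\section{Conclusion and Future Directions}

With a reliable oracle, knowing the number of clusters saves a Las Vegas learner far more queries than skipping the last comparison does. With a fixed positive number of errors, each element needs its own certificate, and this removes almost all of the saving.

Two gaps remain. In Theorem~\ref{thm:free}, one factor of $\log k$ comes from the length of a search and the other from the $kH_k$ items needed to build a frame. We do not know whether the second can be avoided. In Theorem~\ref{thm:lies}, we have no matching algorithm for $\ell=1$. It would also be interesting to know whether the saving of Theorem~\ref{thm:free} is attainable when $n$ is polynomial in $k$.

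\begin{thebibliography}{99}

\bibitem{BMS25} H.~Black, A.~Mazumdar and B.~Saha. Learning partitions with optimal query and round complexities. In \emph{COLT}, 2025.

\bibitem{CDS26} D.~Chakrabarty, A.~Dudeja and D.~Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

\bibitem{DMT23} A.~F. DePavia, O.~Medrano Mart\'in del Campo and E.~Tani. Error-tolerant exact query learning of finite set partitions with same-cluster oracle. arXiv:2305.13402, 2023.

\bibitem{DMT24} A.~F. DePavia, O.~Medrano Mart\'in del Campo and E.~Tani. Optimal algorithms for learning partitions with faulty oracles. In \emph{NeurIPS}, 2024.

\bibitem{DJKKS05} Z.~Dvo\v{r}\'ak, V.~Jel\'inek, D.~Kr\'al', J.~Kyn\v{c}l and M.~Saks. Three optimal algorithms for balls of three colors. In \emph{STACS}, 2005. Also DIMACS Technical Report 2004-48.

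\bibitem{FRPU94} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23, 1994.

\bibitem{Frank92} A.~Frank. Augmenting graphs to meet edge-connectivity requirements. \emph{SIAM J. Discrete Math.}, 5, 1992.

\bibitem{HMOZ10} M.~Hoffmann, J.~Matou\v{s}ek, Y.~Okamoto and P.~Zumstein. Minimum and maximum against $k$ lies. In \emph{SWAT}, 2010.

\bibitem{KST08} D.~Kr\'al', J.~Sgall and T.~Tich\'y. Randomized strategies for the plurality problem. \emph{Discrete Appl. Math.}, 156, 2008.

\bibitem{LM22} X.~Liu and S.~Mukherjee. Tight query complexity bounds for learning graph partitions. In \emph{COLT}, 2022.

\bibitem{LPSS21} Q.~Lutz, \'E.~de Panafieu, A.~Scott and M.~Stein. Active clustering for labeling training data. In \emph{NeurIPS}, 2021.

\bibitem{RS07} L.~Reyzin and N.~Srivastava. Learning and verifying graphs using queries with a focus on edge counting. In \emph{ALT}, 2007.

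\bibitem{RMKWS80} R.~L. Rivest, A.~R. Meyer, D.~J. Kleitman, K.~Winklmann and J.~Spencer. Coping with errors in binary search procedures. \emph{J. Comput. System Sci.}, 20, 1980.

\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:aug}}]
We use the following case of Frank's theorem~\cite{Frank92}. Consider a connected graph with symmetric integer requirements $\rho(u,v)\ge2$. For a nonempty proper vertex set $C$, let $\rho(C)=\max_{u\in C,v\notin C}\rho(u,v)$, and let $\partial(C)$ be the number of edges leaving $C$. The least number of new edges, possibly parallel, that give $\rho(u,v)$ edge-disjoint paths between every pair $u,v$ is
\[
\Bigl\lceil\tfrac12\max\sum_i\bigl(\rho(C_i)-\partial(C_i)\bigr)\Bigr\rceil.
\]
The maximum is over possibly empty families of disjoint nonempty proper vertex sets.

Take $\rho(u,v)=\min\{t(u),t(v)\}$. Since $t\ge2$, we have $\sum_{v\in C}t(v)\ge\rho(C)+2(|C|-1)$. In a tree, $\sum_{v\in C}\deg v\le\partial(C)+2(|C|-1)$. Thus $\rho(C)-\partial(C)\le\sum_{v\in C}(t(v)-\deg v)$. All terms of the last sum are nonnegative, so $\lceil\frac12\sum_v(t(v)-\deg v)\rceil$ new edges suffice. The tree itself has $\frac12\sum_v\deg v$ edges.
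\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:relabel}}]
Fix the strategy. Let $G_\nu$ be the position at node $\nu$ of its tree, and let $P_\nu$ be the probability of reaching $\nu$. For a permutation $\pi$ of $[k]$, let $\pi G$ be the position $G$ with each anchor $b_a$ renamed $b_{\pi(a)}$.

We describe a plain strategy for $k!\,MN$ items. Divide them into $k!\,M$ \emph{plays} of $N$ items, sharing the anchors, and give each label $\pi$ to $M$ plays. A play at node $\nu$ with label $\pi$ will have position $\pi G_\nu$. We process the nodes of the tree with parents before children. At a query or deduction node, every play at that node makes the corresponding move.

Suppose $\nu$ relabels a piece $K$ by $\tau$, leading to the position $G'$. Arrange as many as possible of the plays at $\nu$ into groups containing each label once. Abandon the other plays, finishing each with at most $kN$ queries. In each group, simultaneously for all $\pi$, hand the piece $K$ of the play labeled $\pi\tau$ to the play labeled $\pi$. A piece has no edges to other items, so this is only bookkeeping. The piece $K$ has the same edges in $(\pi\tau)G_\nu$ as in $\pi G'$. So the play labeled $\pi$ now has position $\pi G'$, as required.

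No edges join items of different plays. Given the history, their colorings are therefore independent and uniform. In particular, the plays at a query node receive independent answers, with the same probabilities as in the original strategy, whatever their labels.

By induction down the finite tree and the law of large numbers, the number of plays with a given label that reach $\nu$, divided by $M$, tends to $P_\nu$ in probability as $M\to\infty$. Hence $o(M)$ plays are abandoned in expectation, and the expected number of queries is at most $k!\,M\gamma N+o(M)$. Divide by $k!\,MN$ and let $M\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:worst}}]
Put $m=k-h$, so that $h+1\le m\le k-1$. Since $\sigma_h\le1$, the bound to be proved is at least $k/2$. Fix $\delta>0$, and fix a plain strategy for $h$ colors and $N$ items that makes at most $(\gamma_h+\delta)N$ queries in expectation. It is correct on every coloring, since every coloring has positive probability.

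Estimate the cluster sizes as in Section~\ref{sec:prelim}. If $q_k=0$, scan every element against the clusters in the order $1,2,\dots$, with newly found clusters last. This costs $\sum_aaq_a+o(1)\le k/2+o(1)$ queries per element, which is enough.

Otherwise we have an anchor in every cluster. Scan each other element against the first $m$ anchors. The elements left unclassified lie in the last $h$ clusters. For each $a>m$, add to them $\lfloor(q_{m+1}-q_a)n\rfloor$ dummy copies of the anchor of cluster $a$. Order the resulting set at random, cut it into blocks of size $N$, and run the fixed strategy on each block. A query to a dummy is made to its anchor. Scan the fewer than $N$ leftover elements directly. The output is always correct.

By~\eqref{eq:sample}, each of the $h$ colors occurs $q_{m+1}n+O(n^{7/8})$ times in the padded set. If $q_{m+1}\ge n^{-1/16}$, the coloring of each block is within $o(1)$ of uniform in total variation. Otherwise the padded set has $o(n)$ elements. In both cases the expected cost per element is at most $\Gamma(q)+\delta+o(1)$, where
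\[
\Gamma(q)=\sum_{a=1}^k\min\{a,m\}\,q_a+h\gamma_h\,q_{m+1}.
\]

The function $\Gamma$ is linear, and every nonincreasing probability vector is a convex combination of the uniform distributions on $[t]$, for $t\in[k]$. It suffices to bound $\Gamma$ at these. For $t\le m$ its value is $(t+1)/2\le k/2$. For $t>m$ its value is
\[
m-\frac1t\left(\binom m2-h\gamma_h\right).
\]
The bracket is nonnegative, because $\gamma_h\le(h+1)/2$ and $m\ge h+1$. So this value is largest at $t=k$, where it equals $(k+1)/2-h\sigma_h/k$. Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
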